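\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\on}{\{\pm1\}}
\newcommand{\noise}{\mathsf{noise}}
\newcommand{\struct}{\mathsf{structure}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\KL}{KL}
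\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Agnostic Learning by High-Confidence Refutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A refuter for a Boolean concept class distinguishes labels that correlate with
some concept from uniformly random labels. Kothari and Livni showed that an
efficient refuter with $m$ samples gives an efficient agnostic learner with
$O(m^3)$ samples. This determines the sample complexity of efficient agnostic
learning up to a polynomial. We determine it up to a constant factor, when the
accuracy parameters are constants.

The missing parameter is the error probability of the refuter. If either of its
two error probabilities is at most $e^{-k}$, where $1\le k\le m$, then we obtain
an efficient agnostic learner with $O(m^2/k)$ samples, and this tradeoff is
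optimal. Conversely, a learner with $m$ samples gives a refuter with $O(m)$
samples and $k=\Omega(m)$. Thus, over every distribution, efficient agnostic
learning with $O(m)$ samples is equivalent to efficient refutation with $O(m)$
samples and one error probability $e^{-\Omega(m)}$.
\end{abstract}

\section{Introduction}

A learner that must run in polynomial time may need many more examples than an
unbounded one, and statistical measures such as Rademacher complexity do not see
the difference. Kothari and Livni \cite{KL} proposed to measure the data needed
by efficient learners through a decision problem. Fix a Boolean concept class
$\C$ and a distribution $\cD$ on examples. A \emph{$\delta$-refuter} receives $m$
i.i.d.\ labeled examples with marginal $\cD$ and decides, with error probability
at most $1/3$, which of the following holds.
\begin{itemize}
\item[(a)] \textbf{Structure:} some $c\in\C$ has correlation
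$\E[y\,c(x)]\ge\delta$ with the labels.
\item[(b)] \textbf{Noise:} the labels are fair coin flips, independent of the
examples.
\end{itemize}
They showed that a learner with $m$ samples gives a refuter with $O(m)$ samples,
for constant $\delta$. In the other direction, they showed that a refuter with $m$
samples gives a learner with excess error $\delta+\varepsilon$ and
$O(m^3/\varepsilon^2)$ samples.

The gap between $m$ and $m^3$ matters here, because the tradeoffs between time and
data that one would like to explain are themselves polynomial. We close the gap by
keeping track of how rarely the refuter errs. Say that a refuter has
\emph{exponent} $k\in\{1,\dots,m\}$ if its error probability is at most $e^{-k}$
in at least one of the cases (a) and (b). Every refuter has exponent $1$.

\begin{theorem}[Learning by Refutation with Exponent $k$]\label{thm:main}
Let $\delta,\eta\in(0,1]$. Suppose that $\C$ has a $\delta$-refuter over $\cD$
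with $m$ samples, exponent $k$ and running time $T$. Then $\C$ is agnostically
learnable over $\cD$ to excess error $(1+\eta)\delta/2$ with
\[
O\!\left(\frac{m^2}{\eta^5\,k}\right)
\]
samples, in time $T\cdot\poly(n,m,1/\eta)$. In particular, $O(m^2/k)$ samples
suffice for excess error $\delta$. The implied constants are absolute.
\end{theorem}

For constant $\delta$, the bound $m^2/k$ is optimal for every $k$
(Proposition~\ref{prop:lower}). The limiting error $\delta/2$ is optimal as well
(Remark~\ref{rem:half}). Testing a learned hypothesis on held-out data gives a
refuter of exponent $\Omega(m)$, for which $m^2/k=O(m)$. So the two directions
now match.

\begin{theorem}[High-Confidence Refutation $=$ Agnostic Learning, Informal]
\label{thm:informal}
For constant accuracy, $\C$ is efficiently agnostically learnable over $\cD$ with
$O(m)$ samples if and only if it has an efficient refuter over $\cD$ that uses
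$O(m)$ samples and mistakes noise for structure with probability
$e^{-\Omega(m)}$.
\end{theorem}

The formal statement is Theorem~\ref{thm:equiv}. It allows an arbitrarily small
constant slack in the accuracy.

\subsection{Comparison with \cite{KL} and Later Work}

At $k=1$, Theorem~\ref{thm:main} has the same hypothesis as the reduction of
\cite{KL} and lowers its sample bound from cubic to quadratic. The informal main
theorem of \cite{KL} asserts a linear relation, but the bound proved there is the
cubic one. Proposition~\ref{prop:lower} shows that no linear relation holds for
refuters with constant error. Theorem~\ref{thm:informal} recovers the linear
relation for the same decision problem by changing only the error probability.

The cubic bound is the best one we have found in the literature, and it is the one
used by Lange and Qiao \cite{LQ} in their work on testable learning. Agnostic
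boosting has since become more sample-efficient \cite{GS,CHP}. However, those
sample bounds grow at least as the inverse square of the weak learner's advantage.
The hybrid argument of \cite{KL} guarantees only an advantage of order $1/m$,
however small the errors of the refuter are, so this route does not go below
$m^2$.

Vadhan \cite{Vad} proved a polynomial equivalence between refutation and
distribution-free realizable learning, and Li, Ren and Zhong
\cite[Appendix~C]{LRZ} gave an agnostic version of it. Without restrictions on
running time, Bun, Desai and Ferreira Pinto \cite{BDF} showed that Rademacher
complexity determines the sample complexity of a closely related testing problem
up to a quadratic gap, which is necessary. Quadratic gaps between detecting
structure and learning it are well known (see also \cite{KV}), and our lower bound
is a direct application of the uniformity tester of \cite{DGPP}. The contribution
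of this paper is the efficient reduction of Theorem~\ref{thm:main} and the
constant-factor equivalence that follows from it.

\subsection{Discussion}

\paragraph{Lower Bounds for Improper Learning.}
Daniely, Linial and Shalev-Shwartz \cite{DLS} derive hardness of improper
learning from hardness of refutation. By \cite{KL}, this approach is complete for
deciding whether polynomial-time agnostic learning is possible.
Theorem~\ref{thm:informal} makes it complete for sample complexity too. For
example, at constant accuracy, a lower bound of $n^{1.1}$ samples for efficient
learners is equivalent to a lower bound of the same order for efficient refuters
of linear exponent.

\paragraph{From Certificates to Learners.}
Spectral and semidefinite refutation algorithms usually certify an upper bound on
the empirical correlation of every concept. They therefore almost never mistake
structure for noise. Since Theorem~\ref{thm:main} can use either error
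probability, a certificate that works at $m$ samples gives an efficient learner
with $O(m/\delta^2)$ samples (Corollary~\ref{cor:cert}). The certificate is used
as a black box and need not come from a convex relaxation.

\paragraph{Scope of the Reduction.}
The reduction is uniform. It needs no description of $\cD$ and no additional
unlabeled examples. Hence it also applies to any family of marginals, including
the distribution-free setting. For constant $\eta$ it makes $O(m^4/k)$ calls to
the refuter, a larger polynomial than the time overhead stated in \cite{KL}. We do
not determine the best dependence on the accuracy. As $\delta\to0$, passing from a
learner to a refuter and back loses a factor of order $\delta^{-2}$, and our lower
bound is a factor of order $\delta$ below our upper bound.

\subsection{Proof Overview}

Suppose that the refuter reports $\struct$ on noise with probability at most
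$e^{-k}$. Start from a structured sample and rewrite its labels one at a time. The
hybrid argument writes a fair coin flip at each step. We write a \emph{biased} one,
with a bias $h_i(x)$ chosen to keep the refuter reporting $\struct$. This bias can
be computed by running the refuter.

There are two possibilities. If the final sample is still likely to be called
structured, then its KL divergence from noise is $\Omega(k)$. The biases were then
large, and the true labels must have agreed with them to start from a comparable
acceptance probability. Otherwise the acceptance probability has dropped, so the
true labels helped even more than our biased ones. A single inequality covers both
cases. It shows that the $h_i$ predict the labels they replaced, with a total gain
of $\Omega(k)$ in a quadratic score.

This gain could be due to overfitting, since $h_i$ depends on the earlier rewritten
labels, and those were chosen by looking at example $i$. To deal with this we
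provide a row of $B$ examples for each position and select one at random. The
information that the rewritten labels leak is at most a constant times the gain,
whatever $B$ is. Faking the gain on all $B$ examples of every row would take about
$B$ times that much information. So for a large constant $B$ the gain persists on
fresh data.

A random $h_i$, suitably scaled, therefore improves the squared loss by
$\Omega(k/m)$. Boosting then needs $O(m/k)$ rounds of $O(m)$ samples each.

Biasing a product distribution one coordinate at a time, guided by conditional
acceptance probabilities, is the method behind computational concentration of
measure \cite{MM,EMM}. Bounding overfitting by a change of measure follows
\cite{RZ,XR}, and the array of examples resembles the supersample of \cite{SZ}.
Our booster is a variant of that of Kalai and Kanade \cite{KK} (see also
\cite{Fel}).

\subsection{Preliminaries}

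Throughout, $\C$ is a nonempty class of functions $\on^n\to\on$, and $P$ is a
distribution on $\on^n\times\on$ with marginal $\cD$. For a real-valued function
$g$, write
\[
\cor_P(g)=\E_P[y\,g(x)],\qquad \|g\|^2=\E_{\cD}[g(x)^2],\qquad
\opt_P=\max_{c\in\C}\cor_P(c).
\]
Let $\Rad(u)$ be the distribution on $\on$ with mean $u$. For $a\in[0,1]$, let
$P_a$ be obtained from $P$ by multiplying the label by an independent $\Rad(a)$
sign. Then $\opt_{P_a}=a\opt_P$, and $P_0$ is the noise distribution. We write
$\clip$ for the projection of $\mathbb R$ onto $[-1,1]$ and set $\sign(0)=1$.

\begin{definition}[Agnostic Learning over $\cD$]
An \emph{$\varepsilon$-agnostic learner} receives i.i.d.\ examples from an
arbitrary $P$ with marginal $\cD$. With probability at least $3/4$, it outputs
$h:\on^n\to\on$ whose classification error exceeds that of the best concept in
$\C$ by at most $\varepsilon$. Equivalently, $\cor_P(h)\ge\opt_P-2\varepsilon$.
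\end{definition}

Running times include reading the sample and, for a learner, evaluating the
hypothesis at one point. We use two standard inequalities. For distributions
$\bP,\bQ$ and a bounded random variable $Z$, the Donsker--Varadhan inequality
states that
\begin{equation}\label{eq:dv}
\E_{\bP}Z\le\KL(\bP\|\bQ)+\ln\E_{\bQ}e^Z .
\end{equation}
Since KL divergence is at most $\chi^2$ divergence, for $|v|<1$ we have
\begin{equation}\label{eq:chi}
\KL(\Rad(u)\|\Rad(v))\le\frac{(u-v)^2}{1-v^2}.
\end{equation}

\section{Weighted Refutation Complexity}

We first define the exponent of a refuter, and then the complexity measure that
characterizes learning.

\begin{definition}[Refuter with Exponent $k$]
Consider a randomized algorithm that maps $m$ labeled examples to $\struct$ or
$\noise$. Its two error probabilities are
\[
\alpha=\Pr_{P_0^m}[\text{output is }\struct],\qquad
\beta=\sup_{P:\ \opt_P\ge\delta}\ \Pr_{P^m}[\text{output is }\noise].
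\]
It is a \emph{$\delta$-refuter} for $\C$ over $\cD$ if $\alpha,\beta\le1/3$. It has
\emph{exponent} $k\in\{1,\dots,m\}$ if in addition $\min(\alpha,\beta)\le e^{-k}$.
\end{definition}

\begin{definition}[Weighted Refutation Complexity]
Let $\cR^*_{T,\delta}(\C)$ be the minimum of $m^2/k$ over all $\delta$-refuters for
$\C$ over $\cD$ that have $m$ samples, exponent $k$ and running time at most $T$.
Let $\cS_{T,\varepsilon}(\C)$ be the least number of samples of an
$\varepsilon$-agnostic learner for $\C$ over $\cD$ with running time at most $T$.
\end{definition}

\begin{remark}
Taking the majority of $r$ independent runs multiplies the number of samples by
$r$, and multiplies the guaranteed exponent by at most about $r$. Thus standard
amplification does not improve the ratio $m^2/k$.
\end{remark}

The exponent enters the reduction only through the following calculation.

\begin{lemma}\label{lem:gap}
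Let $k\ge1$, and let $F$ take values in $[0,1]$ with $\E_{\bP}F\ge2/3$ and
$\E_{\bQ}F\le e^{-k}$. Then
\[
\frac k2\,\E_{\bP}F-\ln\E_{\bQ}e^{kF/2}\ge\frac k{12}.
\]
Moreover, every $\delta$-refuter with $m$ samples and exponent $k$ has
$k\le16\delta^2m$.
\end{lemma}

\begin{proof}
By convexity, $e^{kF/2}\le1+(e^{k/2}-1)F$. Hence
$\E_{\bQ}e^{kF/2}\le1+e^{-k/2}-e^{-k}\le5/4$, and the left side is at least
$k/3-1/4\ge k/12$.

If $\delta>1/2$, the second claim follows from $k\le m$. Otherwise fix $c\in\C$ and
let $P$ have labels $y\sim\Rad(\delta c(x))$, so that $\opt_P\ge\delta$. If
$\alpha\le e^{-k}$, take $(\bP,\bQ)=(P^m,P_0^m)$ and let $F$ be the probability of
the output $\struct$. If $\beta\le e^{-k}$, exchange the two distributions and the
two outputs. In both cases the first claim, \eqref{eq:dv} and \eqref{eq:chi} give
$k/12\le\KL(\bP\|\bQ)\le m\delta^2/(1-\delta^2)\le4m\delta^2/3$.
\end{proof}

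\section{Learning vs Weighted Refutation Complexity}

This section proves Theorem~\ref{thm:main} and the following formal version of
Theorem~\ref{thm:informal}.

\begin{theorem}[Weighted Refutation Complexity $=$ Learning Complexity]
\label{thm:equiv}
Fix constants $\delta\in(0,1]$ and $0<\varepsilon<\delta/2<\varepsilon'$. There is
a polynomial $T'=\poly(T,n)$ such that for all $\C$, $\cD$ and $T$,
\[
\cS_{T',\varepsilon'}(\C)=O\big(\cR^*_{T,\delta}(\C)\big)
\qquad\text{and}\qquad
\cR^*_{T',\delta}(\C)=O\big(\cS_{T,\varepsilon}(\C)+1\big).
\]
The second bound is attained by a refuter with $m$ samples and
$\alpha\le e^{-\Omega(m)}$. The implied constants depend only on
$\varepsilon,\delta,\varepsilon'$.
\end{theorem}

The easy direction is the holdout test of \cite{KL}, with its error probability
made explicit.

\begin{lemma}[Learning implies Refutation with Linear Exponent]\label{lem:easy}
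Let $\delta\le1$ and $\zeta=\delta-2\varepsilon>0$. An $\varepsilon$-agnostic
learner with $S$ samples and time $T$ gives a $\delta$-refuter with
$m=O(S+\zeta^{-2})$ samples, time $T\cdot\poly(n,m)$ and $\alpha\le e^{-k}$, for an
integer $k$ with $\zeta^2m/18\le k\le m$.
\end{lemma}

\begin{proof}
Let $k=3+\lceil\zeta^2S/8\rceil$, $L=\lceil8k/\zeta^2\rceil$ and $m=S+L$. Then
$k\le m\le2L\le18k/\zeta^2$. Run the learner on the first $S$ examples to obtain
$h$. Output $\struct$ if the average of $y\,h(x)$ over the other $L$ examples is at
least $\zeta/2$.

On noise, Hoeffding's inequality gives $\alpha\le e^{-L\zeta^2/8}\le e^{-k}$. If
$\opt_P\ge\delta$, then $\cor_P(h)\ge\zeta$ with probability at least $3/4$. The
same inequality then gives $\beta\le1/4+e^{-3}<1/3$.
\end{proof}

For the other direction we construct a weak learner and then boost it. We measure
weak hypotheses by a quadratic score, which rewards a small correlation if it is
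achieved by a function of small norm.

\begin{definition}[Quadratic Weak Learner]
A \emph{$(\theta,\gamma)$-weak learner} receives i.i.d.\ examples from an arbitrary
$P$ with marginal $\cD$ and always outputs a function $g:\on^n\to[-1,1]$. Whenever
$\opt_P\ge\theta$, it satisfies
\[
\E\big[\cor_P(g)-\|g\|^2\big]\ge\gamma,
\]
where the expectation is over its sample and its coins.
\end{definition}

\begin{lemma}[Refutation to Quadratic Weak Learner]\label{lem:weak}
Let $\tau\in(0,1/2]$. A $\delta$-refuter with $m$ samples and exponent $k$ gives a
$\big(\frac{\delta}{1-\tau},\frac{\tau^2k}{384\,m}\big)$-weak learner that uses
$O(m/\tau^3)$ samples and $O(m^2k)$ calls to the refuter. Its output is a
deterministic function that can be evaluated with $2mk$ calls to the refuter.
\end{lemma}

Put $\rho=1-\tau$ and $B=1+\lceil32/\tau^3\rceil$. The following notation lets us
treat both error probabilities at once.
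\begin{itemize}
\item If $\alpha\le e^{-k}$, let $(a,b,s)=(\rho,0,1)$ and call $\struct$ the
\emph{target output}.
\item Otherwise $\beta\le e^{-k}$. Let $(a,b,s)=(0,\rho,-1)$ and call $\noise$ the
target output.
\end{itemize}
Let $F(z;\omega)\in\{0,1\}$ indicate that the refuter gives the target output on
the sample $z$ with coins $\omega$, and let $F(z)=\E_\omega F(z;\omega)$. In both
cases $a-b=s\rho$, and
\begin{equation}\label{eq:ends}
\opt_P\ge\delta/\rho\quad\Longrightarrow\quad
\E_{P_a^m}F\ge2/3\quad\text{and}\quad\E_{P_b^m}F\le e^{-k}.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\begin{center}\textbf{Weak Learning by Rewriting Labels}\end{center}
\begin{description}
\item[Input:] An array of i.i.d.\ examples $z_{ij}=(x_{ij},y_{ij})\sim P$, for
$i\in[m]$ and $j\in[B]$.
\item[Operation:] For $i=1,\dots,m$, define a function $h_i$ and a labeled example
$w_i$ as follows.
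\begin{enumerate}
\item Draw $mk$ independent \emph{seeds}. A seed consists of coins $\omega$ for the
refuter and, for each $l>i$, a uniform index $j_l\in[B]$ and a sign
$\xi_l\sim\Rad(a)$, all independent. It determines the \emph{completion}
$v=(v_{i+1},\dots,v_m)$, where $v_l=(x_{lj_l},\,\xi_l\,y_{lj_l})$.
\item Let $\hat d_i(x)$ be the average over these seeds of
\[
\tfrac12\big(F(w_{<i},(x,+1),v;\omega)-F(w_{<i},(x,-1),v;\omega)\big).
\]
Set $t_i(x)=\frac{\tau k}{4}\hat d_i(x)$ and $h_i(x)=\clip(t_i(x))$.
\item Write $\mu_{ij}=\clip\big(b\,y_{ij}+h_i(x_{ij})\big)$. Draw $J_i\in[B]$
uniformly, draw $\sigma_i\sim\Rad(\mu_{iJ_i})$, and set $w_i=(x_{iJ_i},\sigma_i)$.
\end{enumerate}
\item[Output:] $g=\frac{s\tau}{8\rho}\,h_I$ for a uniformly random $I\in[m]$.
\end{description}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
The bounds on samples and calls are immediate, and $|g|\le1$. Assume that
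$\opt_P\ge\delta/\rho$. For random variables $q_{ij}$ indexed by the array, write
\[
\avg{q}=\sum_{i=1}^m\frac1B\sum_{j=1}^B\E\,q_{ij}.
\]
Inside these brackets $y,\mu,h,t$ stand for
$y_{ij},\mu_{ij},h_i(x_{ij}),t_i(x_{ij})$, and likewise for other functions indexed
by $i$. Put $\Delta_{ij}=\mu_{ij}-b\,y_{ij}$. Since $|b\,y_{ij}|\le1-\tau$ and
$|h_i|\le1$, at every entry of the array
\begin{equation}\label{eq:delta}
\Delta\text{ and }h\text{ have the same sign, and}\quad
\tau|h|\le|\Delta|\le|h|.
\end{equation}

Let $\bP$ be the joint law of the array, the seeds, and the pairs $(J_i,\sigma_i)$.
Expectations without a subscript refer to $\bP$. Let $\bQ$ be the law obtained when
Step~3 draws $\sigma_i\sim\Rad(b\,y_{iJ_i})$ instead. Under $\bQ$, the sample
$w=(w_1,\dots,w_m)$ has law $P_b^m$. Under $\bP$, the index $J_i$ is uniform and
independent of the pair consisting of the array and $h_i$. The chain rule,
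\eqref{eq:chi} and $1-b^2\ge\tau$ therefore give
\begin{equation}\label{eq:K}
K:=\KL(\bP\|\bQ)=\avg{\KL\big(\Rad(\mu)\,\|\,\Rad(by)\big)}
\le\frac{\avg{\Delta^2}}{\tau}\le\frac{\avg{h^2}}{\tau}.
\end{equation}

\emph{The gain on the array.} We first show that
\begin{equation}\label{eq:gain}
\avg{s\rho\,yh-\tfrac\tau2h^2}\ge\frac{\tau k}{48}.
\end{equation}
For $0\le i\le m$, let $V_i$ be the expectation of
$F(w_1,\dots,w_i,v_{i+1},\dots,v_m)$ over a fresh completion $v$, with the array and
$w_1,\dots,w_i$ held fixed. Then $\E V_0=\E_{P_a^m}F$ and $V_m=F(w)$. Define
functions $e_i$ and $d_i$ by
\[
\E_v\,F(w_{<i},(x,\sigma),v_{i+1},\dots,v_m)=e_i(x)+\sigma\,d_i(x)
\qquad(\sigma\in\on).
\]
Averaging over the $i$th position gives
\begin{align*}
V_{i-1}&=\frac1B\sum_j\big(e_i(x_{ij})+a\,y_{ij}\,d_i(x_{ij})\big),\\
\E_{J_i,\sigma_i}V_i&=\frac1B\sum_j\big(e_i(x_{ij})+\mu_{ij}\,d_i(x_{ij})\big).
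\end{align*}
Hence $\E[V_0-V_m]=\avg{(ay-\mu)d}$. By \eqref{eq:dv},
$\frac k2\E V_m\le K+\ln\E_{P_b^m}e^{kF/2}$. Together with \eqref{eq:ends} and
Lemma~\ref{lem:gap}, this yields $\frac k{12}\le\frac k2\avg{(ay-\mu)d}+K$.
Multiply by $\tau/2$, use \eqref{eq:K}, and write $\bar t_i=\frac{\tau k}4d_i$ to
obtain
\begin{equation}\label{eq:exact}
\frac{\tau k}{24}\le\avg{(ay-\mu)\,\bar t+\tfrac12\Delta^2}.
\end{equation}

Next we replace $\bar t$ by its estimate $t$. Fix an entry $(i,j)$, and condition on
the array and on all rounds before $i$. Then $y$ and $\bar t$ are fixed, and $t$ has
mean $\bar t$ and variance at most $(\tau k/4)^2/(4mk)=\tau^2k/(64m)$. The map
$t\mapsto\mu(t)=\clip(by+\clip(t))$ is $1$-Lipschitz. Under this conditioning,
\[
\E\big[(ay-\mu(t))(\bar t-t)\big]
=\E\big[(\mu(\bar t)-\mu(t))(\bar t-t)\big]\le\frac{\tau^2k}{64m}.
\]
Replacing $\bar t$ by $t$ in \eqref{eq:exact} thus costs at most
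$\tau^2k/64\le\tau k/48$, and so
\begin{equation}\label{eq:estimated}
\frac{\tau k}{48}\le\avg{(ay-\mu)\,t+\tfrac12\Delta^2}.
\end{equation}

At every entry we have $(ay-\mu)t\le(ay-\mu)h$. This is an equality if $|t|\le1$. If
$t>1$, then $h=1$ and $\mu=\clip(by+1)\ge ay$, because one of $a,b$ is zero. The
case $t<-1$ is symmetric. Using \eqref{eq:delta} twice,
\[
(ay-\mu)t+\tfrac12\Delta^2
\le(a-b)yh-\Delta h+\tfrac12\Delta^2
\le s\rho\,yh-\tfrac12\Delta h
\le s\rho\,yh-\tfrac\tau2h^2 .
\]
With \eqref{eq:estimated}, this proves \eqref{eq:gain}.

\emph{The gain on fresh data.} For $h:\on^n\to[-1,1]$ and $z=(x,y)$, put
\[
u(h,z)=s\rho\,y\,h(x)-\tfrac\tau4h(x)^2,\qquad
G(h)=s\rho\cor_P(h)-\tfrac\tau8\|h\|^2 .
\]
Then $|u(h,z)|\le|h(x)|$ and $G(h)=\E_{z\sim P}\,u(h,z)+\frac\tau8\|h\|^2$. Since
$e^r\le1+r+r^2$ for $|r|\le1$, every fixed $h$ satisfies
\begin{equation}\label{eq:mgf}
\E_{z\sim P}\,e^{\frac\tau8u(h,z)}\le1+\tfrac\tau8G(h)\le e^{\frac\tau8G(h)}.
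\end{equation}
Consider the following sum over the examples that were not selected:
\[
Z=\sum_{i=1}^mZ_i,\qquad
Z_i=\frac\tau8\sum_{j\ne J_i}\big(u(h_i,z_{ij})-G(h_i)\big).
\]

We claim that $\E_{\bQ}e^Z\le1$. Under $\bQ$, condition on all the seeds, all the
pairs $(J_i,\sigma_i)$, and all the selected examples $z_{iJ_i}$. This fixes $w$.
Under $\bQ$ the label $\sigma_i$ is drawn using only $y_{iJ_i}$, so the unselected
examples remain i.i.d.\ from $P$. The function $h_i$ now depends only on the
unselected examples in rows $i+1,\dots,m$. In particular, $Z_i$ depends only on rows
$i,\dots,m$, and by \eqref{eq:mgf} the expectation of $e^{Z_i}$ over row $i$ is at
most $1$ for every value of the later rows. Integrating out rows $1,2,\dots,m$ in
this order proves the claim.

By \eqref{eq:dv}, it follows that $\E_{\bP}Z\le K$. As $J_i$ is uniform given the
array and $h_i$,
\[
\E_{\bP}Z=\frac{\tau(B-1)}8
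\Big(\avg{s\rho\,yh-\tfrac\tau4h^2}-\sum_{i=1}^m\E\,G(h_i)\Big).
\]
Now \eqref{eq:gain}, \eqref{eq:K} and $B-1\ge32/\tau^3$ give
\[
\sum_{i=1}^m\E\,G(h_i)
\ge\frac{\tau k}{48}+\frac\tau4\avg{h^2}-\frac{8\avg{h^2}}{\tau^2(B-1)}
\ge\frac{\tau k}{48}.
\]
Finally, $\cor_P(g)-\|g\|^2=\frac{\tau}{8\rho^2}G(h_I)$. The expectation of this
quantity is at least $\tau^2k/(384m)$.
\end{proof}

It remains to boost. We use the relabeling scheme and the negated-sign step of
\cite{KK}. Our weak learner has a quadratic guarantee that holds only in
expectation, and we want to avoid logarithmic losses, so we give the full analysis.

\begin{lemma}[Boosting a Quadratic Weak Learner]\label{lem:boost}
Let $\gamma\in(0,1]$. Given a $(\theta,\gamma)$-weak learner with $S$ samples, one
can use $O(1/\gamma)$ calls to it and $O(S/\gamma+1/\gamma^2)$ samples from $P$ to
find $h:\on^n\to\on$ such that, with probability at least $4/5$,
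\[
\cor_P(h)\ge\opt_P-\theta-2\sqrt\gamma .
\]
\end{lemma}

\begin{proof}
Let $\psi(r)=\min\{1,\max\{0,1-r\}\}$ and $\phi(r)=\int_r^\infty\psi$. For a
real-valued function $H$, define the potential $\Phi(H)=\E_P\,\phi(yH(x))$. Then
$\Phi\ge0$ and $\Phi(0)=1/2$. Let $Q_H$ be obtained from $P$ by multiplying the label
by a sign drawn from $\Rad(\psi(yH(x)))$. It has marginal $\cD$, and one draw from it
costs one draw from $P$. Since $\phi'=-\psi$ is $1$-Lipschitz,
\begin{equation}\label{eq:smooth}
\Phi(H)-\Phi(H+g)\ge\cor_{Q_H}(g)-\tfrac12\|g\|^2 .
\end{equation}
If $\psi(yH(x))<1$, then $y=\sign H(x)$, and hence $y\,(c(x)-\sign H(x))\le0$ for
every $c\in\C$. So the weight $\psi$ shrinks only nonpositive terms of this form,
which gives
\begin{equation}\label{eq:conservative}
\opt_{Q_H}-\cor_{Q_H}(\sign H)\ge\opt_P-\cor_P(\sign H).
\end{equation}

Let $N=\lceil10/\gamma\rceil$, $L=\lceil160/\gamma\rceil$ and $H_1=0$. In round
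$r=1,\dots,N$, write $Q=Q_{H_r}$ and do the following with fresh examples.
\begin{enumerate}
\item With probability $1/2$, let $g$ be the output of the weak learner on $Q$.
Otherwise let $g=-\sqrt\gamma\,\sign H_r$.
\item Average $y\,g(x)-g(x)^2$ over $L$ examples from $Q$. If the average is
positive, set $H_{r+1}=H_r+g$. Otherwise set $H_{r+1}=H_r$.
\end{enumerate}
Output $\sign H_r$ for a uniformly random $r\in[N]$.

Fix $H_r$ and $g$. Put $\nu=\|g\|^2$ and $\Gamma=\cor_Q(g)-\nu$, and let $\pi$ be the
probability that $g$ is added. By \eqref{eq:smooth}, the expected decrease of $\Phi$
is at least $(\Gamma+\nu/2)\pi$. We claim that
\begin{equation}\label{eq:validate}
(\Gamma+\nu/2)\,\pi\ge\max\{\Gamma,0\}-8/L .
\end{equation}
The average in Step~2 has mean $\Gamma$ and variance at most $4\nu/L$. There are
three cases.
\begin{itemize}
\item If $\Gamma\ge8/L$, Cantelli's inequality gives $\Gamma^2(1-\pi)\le4\nu\pi/L$.
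Hence $\Gamma(1-\pi)\le\nu\pi/2$, and the left side of \eqref{eq:validate} is at
least $\Gamma$.
\item If $-\nu/2\le\Gamma<8/L$, the left side is nonnegative and the right side is
negative.
\item If $\Gamma<-\nu/2$, Chebyshev's inequality gives $\pi\le4\nu/(L\Gamma^2)$. The
left side is then at least $-|\Gamma|\pi\ge-4\nu/(L|\Gamma|)\ge-8/L$.
\end{itemize}

Call $H$ \emph{bad} if $\cor_P(\sign H)<\opt_P-\theta-2\sqrt\gamma$. If $H_r$ is bad,
then \eqref{eq:conservative} shows that $\opt_Q\ge\theta$ or
$\cor_Q(-\sign H_r)\ge2\sqrt\gamma$. In either case one of the two choices in Step~1
has $\E\,\Gamma\ge\gamma$, and so $\E[\max\{\Gamma,0\}\mid H_r]\ge\gamma/2$. Summing
\eqref{eq:validate} over the rounds gives
\[
\frac12\ge\sum_{r=1}^N\Big(\frac\gamma2\Pr[H_r\text{ is bad}]-\frac8L\Big).
\]
The randomly chosen $H_r$ is therefore bad with probability at most
$\frac1{\gamma N}+\frac{16}{\gamma L}\le\frac15$.
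\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau$ be a power of $1/2$ in $[\eta/6,\eta/3]$. Let $\gamma$ be the largest
power of $1/4$ that is at most $\tau^2k/(384m)$. Apply Lemma~\ref{lem:boost} to the
weak learner of Lemma~\ref{lem:weak}. By Lemma~\ref{lem:gap},
$\gamma\le\tau^2\delta^2/24$. So with probability at least $4/5$,
\[
\opt_P-\cor_P(h)\le\frac\delta{1-\tau}+2\sqrt\gamma
\le(1+2\tau)\delta+\tau\delta\le(1+\eta)\delta .
\]
The excess error is half of the left side. The number of samples is
\[
O\Big(\frac{m}{\tau^3\gamma}+\frac1{\gamma^2}\Big)
=O\Big(\frac{m^2}{\tau^5k}+\frac{m^2}{\tau^4k^2}\Big)
=O\Big(\frac{m^2}{\eta^5k}\Big).
\]

To relabel an example or to evaluate the output, compute $H_1(x),H_2(x),\dots$ in
order. This takes $O(mk/\gamma)=O(m^2/\eta^2)$ calls to the refuter, so the whole
reduction makes $O(m^4/(\eta^7k))$ calls. All the numbers involved are rationals of
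polynomial bit length. The random choices can therefore be simulated with fair bits
in polynomial time, with overall total variation error at most $1/20$. This leaves
success probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The first bound is Theorem~\ref{thm:main} with
$\eta=\min\{1,2\varepsilon'/\delta-1\}$. The second follows from
Lemma~\ref{lem:easy}, whose refuter has $m^2/k\le18m/\zeta^2=O(S+1)$. In both
directions the given algorithm reads at most $T$ samples, so the new running time is
$\poly(T,n)$.
\end{proof}

\begin{corollary}[Learning from Certificates]\label{cor:cert}
Let $\delta\in(0,1]$ and $m\ge16/\delta^2$. Suppose that a time-$T$ algorithm
computes, on every labeled sample of size $m$, a number
$U\ge\max_{c\in\C}\frac1m\sum_iy_ic(x_i)$. Suppose also that $U<\delta/2$ with
probability at least $2/3$ on noise. Then $\C$ is $\delta$-agnostically learnable
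over $\cD$ with $O(m/\delta^2)$ samples in time $T\cdot\poly(n,m)$.
\end{corollary}

\begin{proof}
Output $\struct$ when $U\ge\delta/2$. Then $\alpha\le1/3$. Hoeffding's inequality,
applied to a best concept, gives $\beta\le e^{-\delta^2m/8}<1/3$. Now apply
Theorem~\ref{thm:main} with $k=\lfloor\delta^2m/8\rfloor$ and $\eta=1$.
\end{proof}

\section{Optimality of the Reduction}

The lower bounds in this section hold for learners of unlimited running time. We use
the following tester.

\begin{fact}[Uniformity Testing {\cite[Theorem~2]{DGPP}}]\label{fact:unif}
For $0<\xi,p<1$, there is a polynomial-time test that distinguishes the uniform
distribution on $M$ points from every distribution at total variation distance at
least $\xi$ from it. Both of its error probabilities are at most $p$, and it uses
$O\big(\xi^{-2}(\sqrt{M\ln(1/p)}+\ln(1/p))\big)$ samples.
\end{fact}

By Lemma~\ref{lem:gap}, the condition on $m$ below is necessary, up to the constant,
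for any refuter of exponent $k$ to exist.

\begin{proposition}[The Tradeoff is Tight for Constant $\delta$]\label{prop:lower}
There is an absolute constant $c_0$ such that the following holds for all
$\delta\in(0,1/16]$ and all integers $k\ge1$ and $m\ge c_0k/\delta^2$. Some class
$\C$ and distribution $\cD$ have a $\poly(m)$-time $\delta$-refuter with $m$ samples
and $\alpha,\beta\le e^{-k}$, while every $\varepsilon$-agnostic learner with
$\varepsilon<4\delta$ needs $\Omega(\delta m^2/k)$ samples.
\end{proposition}

\begin{proof}
Let $M=\lceil c_1\delta^2m^2/k\rceil$ for a small absolute constant $c_1>0$, and
identify $0,1,\dots,M$ with distinct points of the cube. Let $\cD$ give mass
$1-16\delta$ to $0$ and mass $16\delta/M$ to each point of $[M]$. Let $\C$ realize
all labelings of these points, so that $\opt_P=\E_x\big|\E[y\mid x]\big|$.

If $\opt_P\ge\delta$, then either $|\E[y\,\mathbf 1[x=0]]|\ge\delta/2$, or the average
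of $|\E[y\mid x]|$ over $x\in[M]$ is at least $1/32$. In the second case, the law of
$(x,y)$ given $x\ne0$ is at distance at least $1/64$ from the uniform distribution on
$[M]\times\on$. The refuter outputs $\struct$ if any of the following occurs:
\begin{itemize}
\item the empirical mean of $y\,\mathbf 1[x=0]$ has absolute value at least
$\delta/4$;
\item fewer than $8\delta m$ examples have $x\ne0$;
\item the test of Fact~\ref{fact:unif}, with $\xi=1/64$ and $p=e^{-k-2}$, rejects
uniformity on the first $\lceil8\delta m\rceil$ examples with $x\ne0$.
\end{itemize}
The test needs $O(\sqrt{Mk}+k)$ samples. This is at most $8\delta m$ if we choose
$c_1$ small enough and then $c_0$ large enough. By the Hoeffding and Chernoff bounds,
for large enough $c_0$,
\[
\alpha,\beta\le2e^{-\delta^2m/32}+e^{-2\delta m}+e^{-k-2}\le3e^{-k-2}
\le\min\{e^{-k},1/3\}.
\]

Now label the points by a uniformly random concept, and consider a learner with at
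most $M/(128\delta)$ samples. In expectation at most $M/8$ of its samples lie in
$[M]$. So with probability at least $3/4$, at least $M/2$ points of $[M]$ are unseen.
Their labels are uniform and independent of the hypothesis. With conditional
probability at least $1/2$, the hypothesis is wrong on at least half of them, and its
error is then at least $4\delta$. Hence, for some concept, the learner fails with
probability at least $3/8>1/4$. It follows that more than
$M/(128\delta)=\Omega(\delta m^2/k)$ samples are needed.
\end{proof}

\begin{remark}[The Error $\delta/2$ is Tight]\label{rem:half}
Fix $\varepsilon<\delta/2$ and $q\in(2\varepsilon,\delta)$. In the construction
above, give $[M]$ total mass $q$. Then $\opt_P\ge\delta$ forces
$|\E[y\,\mathbf 1[x=0]]|\ge\delta-q$. So $O(k/(\delta-q)^2)$ samples suffice to refute
with exponent $k$, for every $M$. On the other hand, fix the number of samples of a
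learner and let $M\to\infty$. On a random concept, the error that the learner incurs
on $[M]$ converges in probability to $q/2>\varepsilon$. Thus, for excess error below
$\delta/2$, no sample bound in terms of $m,k,\delta,\varepsilon$ alone is possible.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BDF} M.~Bun, R.~Desai and R.~Ferreira Pinto Jr.
Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

\bibitem{CHP} A.~da Cunha, M.~M.~H{\o}gsgaard and A.~Paudice.
Sample-near-optimal agnostic boosting with improved running time.
arXiv:2601.11265, 2026.

\bibitem{DLS} A.~Daniely, N.~Linial and S.~Shalev-Shwartz.
From average case complexity to improper learning complexity. STOC 2014.

\bibitem{DGPP} I.~Diakonikolas, T.~Gouleakis, J.~Peebles and E.~Price.
Optimal identity testing with high probability. arXiv:1708.02728.

\bibitem{EMM} O.~Etesami, S.~Mahloujifar and M.~Mahmoody.
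Computational concentration of measure: optimal bounds, reductions, and more.
arXiv:1907.05401, 2019.

\bibitem{Fel} V.~Feldman. Distribution-specific agnostic boosting. ICS 2010.

\bibitem{GS} U.~Ghai and K.~Singh.
Sample-optimal agnostic boosting with unlabeled data. arXiv:2503.04706, 2025.

\bibitem{KK} A.~T.~Kalai and V.~Kanade. Potential-based agnostic boosting.
NIPS 2009.

\bibitem{KV} W.~Kong and G.~Valiant.
Estimating learnability in the sublinear data regime. NeurIPS 2018.

\bibitem{KL} P.~K.~Kothari and R.~Livni. Agnostic learning by refuting.
arXiv:1709.03871; ITCS 2018.

\bibitem{LQ} J.~Lange and M.~Qiao.
Limitations of membership queries in testable learning. arXiv:2512.02279, 2025.

\bibitem{LRZ} X.~Li, H.~Ren and Y.~Zhong.
Many proof complexity generators inside one demi-bits generator.
arXiv:2609.23228, 2026.

\bibitem{MM} S.~Mahloujifar and M.~Mahmoody.
Can adversarially robust learning leverage computational hardness?
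arXiv:1810.01407, 2018.

\bibitem{RZ} D.~Russo and J.~Zou.
Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

\bibitem{SZ} T.~Steinke and L.~Zakynthinou.
Reasoning about generalization via conditional mutual information. COLT 2020.

\bibitem{Vad} S.~Vadhan. On learning vs.\ refutation. COLT 2017.

\bibitem{XR} A.~Xu and M.~Raginsky.
Information-theoretic analysis of generalization capability of learning algorithms.
NIPS 2017.

\end{thebibliography}
\end{document}
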